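# A short proof for approximating Fisher's market equilibrium under a simple case of piecewise-linear, concave utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Nguyen and Imai on Fisher markets with budgets. Buyer $i\in B$ has money $e_i$ and utility $U_{ij}$ per unit of good $j\in G$, and she gains nothing by spending more than a budget $t_{ij}$ on $j$. Her budgets for the goods she values add up to at least $e_i$. The theorem says that an $\epsilon$-approximate equilibrium can be found with $O((m+n)(m+n\log n)\log(n/\epsilon))$ arithmetic operations, where $n=|B|+|G|$ and $m$ counts the pairs with $U_{ij}>0$. We regard the unused part of each budget as money paid to the buyer. Buyers and goods then obey the same invariant, and the scaling argument reduces to two lemmas, one for putting in a coin and one for taking it out. The only result we quote is the running time of Dijkstra's algorithm.

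## 1. Introduction

In Fisher's market, buyers bring money and sellers bring divisible goods, and one looks for prices at which demand equals supply. For linear utilities, Eisenberg and Gale [1] described the equilibrium by a convex program, and Devanur, Papadimitriou, Saberi and Vazirani [2] computed it combinatorially in polynomial time. Orlin [3] obtained faster algorithms by moving money in units of $\Delta$ and repeatedly halving $\Delta$.

Nguyen and Imai [4] extended Orlin's method to markets in which every buyer has a budget for every good. Budgets complicate the halving of $\Delta$: trimming a payment may leave a good undersold, and repairing the good may leave a buyer in debt. Their algorithm therefore uses four types of arcs, forward and backward searches, and four procedures for changing prices.

The model is the one-segment case of spending constraint utilities [5, 6]. Exact algorithms for these utilities were given by Vazirani [6], Végh [7], Wang [8], and Bei, Garg, Hoefer and Mehlhorn [9], the last by scaling and with earning limits. Anari, Mai, Oveis Gharan and Vazirani [10] use scaling with ascending prices in a related market. Interior point methods [11, 12] solve convex flow problems with a better dependence on $m$, but they need much heavier tools and bounds on the numerical data.

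The shortest earlier route to a bound of this type that we know goes through convex flows. One shows that equilibria are the optima of a convex program [13, 14], removes the capacities, adds artificial arcs so that augmenting paths exist, and runs Minoux's scaling algorithm [15]; see [7, Sections 2, 3 and 6.3]. That algorithm keeps track of both excesses and deficits, and it corrects flows in both directions when $\Delta$ is halved. Its output must then be translated into an approximate equilibrium.

Here we prove the theorem of [4] directly. Each pair $(i,j)$ receives a purse containing its budget and pays it out, coin by coin, to the good $j$ or to the buyer $i$. The surplus cash of a buyer and the backorder of a good both become "money received minus a target", so one invariant controls both. No convex program, sink, deficit or artificial arc is needed. An augmenting path always exists because every purse lies next to a good. Halving $\Delta$ only returns some coins to their purses, and no price falls during the scaling phases.

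The ingredients are known. Splitting an edge's capacity between its ends is the classical way of removing capacities [16, Section 2.4], and it is used in [7]. After the split, a buyer resembles a seller with an earning limit in the sense of Cole and Gkatzelis [17]. The scaling scheme follows [3], the shortest path update follows Edmonds and Karp [18], and condition (C) below is a one-sided form of the $\Delta$-feasibility in [7]. Our contribution is the observation that, combined in this way, they make the budgeted case as easy to analyze as the linear one.

### 1.1 The model under linear utilities

Let $B$ be the set of buyers and $G$ the set of goods, with one divisible unit of each good. Buyer $i$ has a positive integral amount $e_i$ of money and an integral utility $U_{ij}\ge0$ for good $j$. By spending $x_{ij}$ on $j$ at price $p_j$, she obtains utility $U_{ij}x_{ij}/p_j$.

We call the $n$ elements of $B\cup G$ *nodes* and the $m$ pairs $(i,j)$ with $U_{ij}>0$ *edges*. Money is spent only on edges, and sums over pairs range over edges. The *surplus cash* of buyer $i$ and the *backorder* of good $j$ are
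$$c_i(x)=e_i-\sum_j x_{ij},\qquad b_j(p,x)=\sum_i x_{ij}-p_j .$$
In an equilibrium all of these vanish and every buyer maximizes her utility.

### 1.2 The model with budgets

Each edge now has an integral budget $t_{ij}\ge0$, and the utility obtained on it is $U_{ij}\min(x_{ij},t_{ij})/p_j$. As in [4], we assume that every node lies on an edge and that $\sum_j t_{ij}\ge e_i$ for every buyer $i$.

Group the edges of buyer $i$ into classes $Q_1,Q_2,\dots$ of equal *bang-per-buck* $U_{ij}/p_j$, in decreasing order. Zero prices are allowed, as in [4], and give bang-per-buck $+\infty$. Let $Q_l$ be the last class on which she spends, with $l=1$ if she spends nothing. Edges in $Q_l$ are *flexible*, and edges in earlier classes are *forced*.

In [4] the classes after $Q_l$ are described only as undesirable. We read this as "not bought", since the algorithm there also moves the flexible class according to the current spending. Corollary 4 gives a guarantee that depends neither on this convention nor on zero prices.

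## 2. The algorithm

### 2.1 Overview of the algorithm

Following [4], a pair $(p,x)$ is *$\Delta$-optimal* if:

1. $0\le b_j(p,x)\le\Delta$ for every good $j$;
2. every $x_{ij}$ is a multiple of $\Delta$, and is positive only on forced or flexible edges;
3. $x_{ij}\ge t_{ij}$ on every forced edge;
4. $0\le x_{ij}\le t_{ij}+\Delta$ and $p_j\ge0$ for all $i,j$;
5. $0\le c_i(x)<\Delta$ for every buyer $i$.

It is *$\epsilon$-approximate* if it is $\Delta$-optimal for some $\Delta<\epsilon\sum_jp_j$.

Let $0<\epsilon\le1$ and $M=\sum_ie_i$. We fix the last value of $\Delta$ in advance:
$$\delta=\frac{M}{n+1/\epsilon}.$$
Let $T_{ij}$ be $\min(t_{ij},e_i)$ rounded up to a multiple of $\delta$, and put $L_i=\sum_jT_{ij}-e_i$. The assumption on the budgets gives $L_i\ge0$.

Edge $(i,j)$ owns the amount $T_{ij}$. It has placed $x_{ij}$ at the good $j$ and $y_{ij}$ at the buyer $i$, and it keeps the rest in its *purse*. The *load* of a node is the money placed there:
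$$\ell_j=\sum_ix_{ij},\qquad \ell_i=\sum_jy_{ij}.$$
When all purses are empty,
$$b_j=\ell_j-p_j,\qquad c_i=\ell_i-L_i .$$
So we want to empty the purses while keeping each load close to its target.

Every node $v$ has a finite price $\pi_v>0$. For a buyer, this is what she is willing to pay for one unit of utility. The price of a node with load $s$ is limited by a *ceiling* $f_v(s)$. With $W=1+\max U_{ij}$ and $\eta=\delta/W^n$, the ceilings are
$$f_j(s)=\max(\eta,s)\quad(j\in G),\qquad
f_i(s)=\begin{cases}\eta/W&\text{if } s<L_i\\ +\infty&\text{if } s\ge L_i\end{cases}\quad(i\in B).$$
Each $f_v$ is nondecreasing, and it is constant and finite for $s<0$.

### 2.2 The initial solution

Let $K=\lceil\log_2(n+1/\epsilon+1)\rceil$. We start from
$$\Delta=2^K\delta,\qquad x=y=0,\qquad \pi_v=f_v(-\Delta).$$
Every purse holds less than $\Delta$, because $T_{ij}<M+\delta\le2^K\delta$.

### 2.3 The residual network

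The network $N$ has an arc $u\to v$ whenever the edge joining $u$ and $v$ has money at $u$. Thus $i\to j$ is an arc if $y_{ij}>0$, and $j\to i$ is an arc if $x_{ij}>0$. For each edge define
$$\rho(i,j)=\frac{\pi_j}{U_{ij}\pi_i},\qquad \rho(j,i)=\frac1{\rho(i,j)} .$$
We call $u$ a *cheaper end* of the edge joining $u$ and $v$ if $\rho(u,v)\ge1$. Every edge has a cheaper end.

A state $(\pi,x,y)$ is *$\Delta$-stable* if:

- **(A)** all $x_{ij}$ and $y_{ij}$ are nonnegative multiples of $\Delta$, and $x_{ij}+y_{ij}\le T_{ij}$;
- **(B)** money lies only at cheaper ends, that is, $\rho(u,v)\ge1$ on every arc $u\to v$;
- **(C)** $f_v(\ell_v-\Delta)\le\pi_v\le f_v(\ell_v)$ for every node $v$.

The initial solution is $\Delta$-stable. A *coin* is an amount $\Delta$ of money.

### 2.4 Putting in a coin

We place a coin at a cheaper end, raise prices until some node reaches its ceiling, and pass a coin on to that node. Throughout the procedure and its proof, $\ell$ denotes the loads before Step 1.

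**Algorithm 1. Procedure Insert**

Input: A $\Delta$-stable state and an edge $(i,j)$ whose purse holds at least $\Delta$.

1. Move a coin from this purse to a cheaper end $r$ of $(i,j)$.
2. For each node $v$, compute the least product $d(v)$ of the values $\rho$ along a path from $r$ to $v$ in $N$. Here $d(r)=1$, and $d(v)=\infty$ if there is no path.
3. Let $\lambda=\min_v d(v)f_v(\ell_v)/\pi_v$. Choose a node $w$ attaining this minimum, and a simple path $P$ from $r$ to $w$ attaining $d(w)$.
4. Multiply each $\pi_v$ by $h(v)=\max(1,\lambda/d(v))$.
5. For each arc $u\to v$ of $P$, move one coin of the corresponding edge from $u$ to $v$.

**Lemma 1.** *Insert preserves $\Delta$-stability. It takes one coin from the given purse and changes no other purse.*

*Proof.* Step 1 preserves (A) and (B). After it, the good $j$ is reachable from $r$, so $\lambda$ is finite.

By (C) and the choice of $\lambda$, we have $1\le h(v)\le f_v(\ell_v)/\pi_v$, with equality on the right for $v=w$. Hence Step 4 lowers no price and raises none above $f_v(\ell_v)$, and it makes the price of $w$ equal to $f_w(\ell_w)$. Steps 1 and 5 together add $\Delta$ to the load of $w$ and leave all other loads unchanged. So (C) holds at the end.

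Step 4 replaces $\rho(u,v)$ by $\rho'(u,v)=\rho(u,v)h(v)/h(u)$. On every arc we have $\rho(u,v)\ge1$ and $d(v)\le d(u)\rho(u,v)$. These give $h(u)\le\rho(u,v)h(v)$, that is, $\rho'(u,v)\ge1$. On an arc of $P$ we have
$$d(u)\le d(u)\rho(u,v)=d(v)\le d(w)\le\lambda,$$
so $\rho'(u,v)=1$. Step 5 can create only reverses of arcs of $P$, and therefore preserves (B). Each arc of $P$ has a whole coin at its tail, so Step 5 also preserves (A). Only Step 1 changes a purse. $\square$

### 2.5 Halving the coins

When $\Delta$ is halved, only the left inequality of (C) can fail. A node at which it fails gives back one of the new, smaller coins.

**Algorithm 2. Procedure Withdraw**

Input: A $2\Delta$-stable state.

For each node $v$ with $\pi_v<f_v(\ell_v-\Delta)$, choose any edge with money at $v$ and return $\Delta$ of that money to its purse.

**Lemma 2.** *Withdraw produces a $\Delta$-stable state and adds at most $n$ coins to the purses.*

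*Proof.* A node with load $0$ has $f_v(-\Delta)=f_v(-2\Delta)\le\pi_v$ and is not selected. So every selected node has a coin to return. In terms of its old load, a selected node satisfies
$$f_v(\ell_v-2\Delta)\le\pi_v<f_v(\ell_v-\Delta),$$
which gives (C) for its new load $\ell_v-\Delta$. The other nodes keep their loads and already satisfy (C). Condition (A) is clear. Condition (B) remains true because no price changes and no arc is created. $\square$

### 2.6 The scaling algorithm

**Algorithm 3. ScalingAlgorithm**

Input: $\epsilon$, $e$, $U$, $t$.

Output: An $\epsilon$-approximate solution $(p,x)$.

1. Take the initial solution of Section 2.2.
2. Repeat the following *phase* $K$ times. Set $\Delta:=\Delta/2$ and call Withdraw. Then, while some purse holds at least $\Delta$, call Insert on its edge.
3. Let $Z$ be the set of goods from which a good of load $0$ is reachable in $N$, including the goods of load $0$ themselves. Set $p_j=0$ for $j\in Z$ and $p_j=\pi_j$ for the other goods. Return $(p,x)$.

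Step 3 is needed only because condition (1) requires a good that receives no money to have price exactly $0$.

### 2.7 Running time and proof

An arithmetic operation or comparison counts as one step. We use the theorem of Fredman and Tarjan [19] that Dijkstra's algorithm finds shortest paths from one source, in a digraph with $n$ nodes, $O(m)$ arcs and nonnegative lengths, in $O(m+n\log n)$ time. That algorithm only adds and compares lengths. With multiplication in place of addition, it finds least products of numbers $\rho\ge1$ in the same time.

**Theorem 3** (Nguyen and Imai [4]). *For a market as in Section 1.2 and $0<\epsilon\le1$, an $\epsilon$-approximate solution can be found in $O(\log(n/\epsilon))$ scaling phases and in total time*
$$O\big((m+n)(m+n\log n)\log(n/\epsilon)\big).$$

This is the bound in the abstract, introduction and proof of [4]. The statement of Theorem 6 there has $m+\log n$ in place of $m+n\log n$, which we take to be a misprint.

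We show that ScalingAlgorithm has these properties. We first bound its running time. We then check that its output is $\delta$-optimal, first for the buyers and then for the goods, and that $\delta<\epsilon\sum_jp_j$.

*Proof of the time bound.* By Lemmas 1 and 2, the state is $\Delta$-stable after every call. Just after $\Delta$ is halved, each purse holds less than $2\Delta$, and Withdraw adds at most $n\Delta$ in total. So each of the $K=O(\log(n/\epsilon))$ phases has fewer than $2m+n$ calls of Insert. Each call, including the search for a purse, takes $O(m+n\log n)$ time.

Withdraw and the computations of $\eta$ and $Z$ take $O(m+n)$ time each. Each $T_{ij}$ is found by binary search in $O(K)$ time. The bound follows. $\square$

At the end of Step 2 we have $\Delta=\delta$. Each purse holds a multiple of $\delta$ that is smaller than $\delta$, so all purses are empty and $x_{ij}+y_{ij}=T_{ij}$.

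*Proof of the conditions on buyers.* Conditions (2) and (4) follow from (A), the definition of flexible edges, and $T_{ij}<t_{ij}+\delta$.

For (5), recall that $c_i=\ell_i-L_i$. By (C), $f_i(\ell_i-\delta)$ is finite, so $c_i<\delta$. Suppose that $c_i<0$. Then (C) gives $\pi_i\le\eta/W$, so $U_{ij}\pi_i<\eta\le\pi_j$ on every edge of $i$. By (B), buyer $i$ spends nothing. Hence $c_i=e_i>0$, a contradiction.

For (3), we claim that any two distinct edges $(i,j)$ and $(i,k)$ satisfy
$$x_{ij}>0\ \text{ and }\ x_{ik}<t_{ik}\quad\Longrightarrow\quad \pi_j/U_{ij}\le\pi_k/U_{ik}. \tag{$*$}$$
Indeed, (5) and $x_{ij}>0$ give $x_{ik}<e_i$. Thus $x_{ik}<T_{ik}$, and $y_{ik}>0$. So $j\to i\to k$ is a path in $N$, and (B) gives $\pi_j/U_{ij}\le\pi_i\le\pi_k/U_{ik}$.

The claim also holds with $p$ in place of $\pi$. If $k\in Z$, this path shows that $j\in Z$, and both prices are $0$. If $k\notin Z$, then $p_k=\pi_k$ and $p_j\le\pi_j$.

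A forced edge $(i,k)$ has strictly higher bang-per-buck at prices $p$ than some edge $(i,j)$ with $x_{ij}>0$. Therefore $x_{ik}\ge t_{ik}$. $\square$

*Proof of the conditions on goods and of the accuracy.* By (C), every good satisfies
$$\ell_j-\delta\le\pi_j\le\max(\eta,\ell_j). \tag{$**$}$$
If $j\notin Z$, then $\ell_j\ge\delta>\eta$, and $(**)$ is condition (1).

If $j\in Z$, then a path with fewer than $n$ arcs leads from $j$ to a good $k$ of load $0$, and $\pi_k\le\eta$. By (B) and $1\le U_{ij}<W$, every arc $u\to v$ has $\pi_u\le W\pi_v$. Hence $\pi_j<W^n\eta=\delta$, and $(**)$ gives $\ell_j<2\delta$. So $b_j=\ell_j\in\{0,\delta\}$, and (1) holds in this case too.

Thus $(p,x)$ is $\delta$-optimal. Finally, (1) and (5) give
$$\sum_jp_j=M-\sum_ic_i-\sum_jb_j>M-n\delta=\delta/\epsilon .$$
This completes the proof of Theorem 3. $\square$

For rational $\epsilon$, all numbers have polynomial length. Indeed, the prices telescope in the product $d(v)$. So a price changed by Insert equals $f_w(\ell_w)$ times at most $2n$ factors of the form $U_{ij}^{\pm1}$, and $f_w(\ell_w)$ is $\eta$, $\eta/W$ or a load.

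If we give up the requirement that payments be multiples of $\delta$, we can satisfy the buyers exactly. This is not needed for Theorem 3.

**Corollary 4.** *Under the assumptions of Theorem 3 and within the same time bound, one can find positive prices $\pi$ and payments $0\le x^*_{ij}\le t_{ij}$ such that every buyer spends all her money on an optimal bundle and $\sum_{j\in G}|b_j(\pi,x^*)|\le\epsilon\sum_{j\in G}\pi_j$.*

*Proof.* Run the algorithm with $\epsilon'=\epsilon/(2m+n)$ and keep the prices $\pi$. Since $m\le n^2$, the time bound is unchanged. By $(**)$, $|b_j(\pi,x)|\le\delta$ for every good.

Cut each $x_{ij}$ down to $\min(x_{ij},t_{ij})$, which removes at most $m\delta$ in total. Then let each buyer spend her remaining money by filling her budgets in order of decreasing bang-per-buck. This is possible because $\sum_jt_{ij}\ge e_i$, and it adds at most $(m+|B|)\delta$ in total. Call the result $x^*$.

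Both operations preserve $(*)$. So no buyer spends on an edge while a strictly better one is below its budget, and every bundle is optimal. Moreover,
$$\sum_{j\in G}|b_j(\pi,x^*)|\le(2m+n)\delta<\epsilon\sum_{j\in G}p_j\le\epsilon\sum_{j\in G}\pi_j. \qquad\square$$

## 3. Conclusion and Open Problems

Paying the unused budgets to the buyers reduces the theorem of Nguyen and Imai to one invariant, maintained by one shortest path procedure and one local withdrawal rule.

The argument leaves two questions. First, a phase uses $O(m+n)$ shortest path computations, because every purse may hold a remainder, whereas $O(n)$ suffice without budgets [3]. Can the remainders be handled together? Second, exact equilibria can be computed in strongly polynomial time [7, 8]. Does the symmetric treatment of buyers and goods also shorten the proof of that result?
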